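# Equilibrium Existence Is Intractable near the Balanced Best-Worst Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Cahan and Slinko characterised the pure equilibria of the Hotelling-Downs model with uniform voters under best-worst rules, and left open which general scoring rules allow equilibria. We show where extensions of their characterisation become intractable. With uniform voters, near a best-worst rule whose positive and negative votes have unequal weights, only best-worst rules can have nonconvergent equilibria. Near the balanced rule $(1,0,\ldots,0,-1)$, deciding whether an equilibrium exists is strongly NP-complete when the number $m$ of candidates is part of the input. This holds within distance $m^{-A}$ of the balanced rule, for any fixed $A$. The hardness extends to approximate equilibria of sufficiently small inverse-polynomial error, and to every fixed atomless electorate with a positive Lipschitz density near its median.

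## 1 Introduction

In the spatial model of Hotelling (1929) and Downs (1957), candidates choose platforms on a line and voters rank them by distance. A scoring rule turns these rankings into points, which the candidates try to maximise. Some rules draw every candidate to the centre, some support several distinct platforms, and some have no equilibrium. An electoral designer would like to tell from the score vector which case applies.

Cahan and Slinko (2016) did this for uniform voters and the *best-worst* rules $(1,0,\ldots,0,-c)$, which give each voter one positive vote and one negative vote of weight $c$. With at least four candidates an equilibrium always exists. It is nonconvergent when $c<1$ and convergent when $c\ge1$, and five simple conditions describe all the nonconvergent equilibria. They list the characterisation of all scoring rules that allow equilibria as an open question.

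The main result of this paper is that, unless $\mathrm P=\mathrm{NP}$, no such characterisation can be tested in time polynomial in the size of the score vector. The obstruction lies next to the rules that Cahan and Slinko solved. For any fixed $A$, existence is strongly NP-complete among rules whose normalised scores are within $m^{-A}$ of the *balanced* rule $c=1$. The electorate stays uniform, and only the rule varies.

The weight $c=1$ is the only one at which this happens. Around every other best-worst rule we extend the characterisation to a neighbourhood of radius of order $1/m$, and no new nonconvergent equilibria appear there.

The reason for the difference is as follows. Near $c=1$ the candidates crowd around the median, and their positive and negative votes almost cancel. Very small scores for intermediate ranks then decide which groups of candidates can share a platform. We use these scores to encode a graph.

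Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains the results, and Section 5 concludes. The supporting lemmas are proved in the Appendix.

## 2 Related literature

For uniform voters, the plurality equilibria were described by Eaton and Lipsey (1975) and Denzau, Kats and Slutsky (1985). Cox (1987) showed that a scoring rule has a convergent equilibrium exactly when its first and last scores sum to at most twice its mean score. All the difficulty therefore concerns nonconvergent equilibria.

The closest papers to this one are Cahan and Slinko (2016) and Cahan, McCabe-Dansted and Slinko (2013). The first identifies $c=1$ as the point separating convergent from nonconvergent equilibria. The second treats convex rules, several other families and elections with few candidates, and it searches for equilibria computationally. It also remarks informally that a general characterisation appears intractable. Our theorem makes that remark precise. Boedts and Burnat (2026) study best-worst rules for nonuniform electorates, including the role of the density near the median as $c$ approaches one.

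Known hardness results place the combinatorial structure in the space or in the strategy sets. Examples are competition on graphs (Dürr and Thang, 2007) and parties choosing among given nominees (Harrenstein et al., 2021). For plurality on a line, Bhaskar and Pyne (2024) decide existence in polynomial time when the set of locations is finite. For bounded densities they find a $4\varepsilon$-equilibrium whenever an $\varepsilon$-equilibrium exists, in time polynomial in $m$, $1/\varepsilon$ and the density bound. Unless $\mathrm P=\mathrm{NP}$, our theorem rules out such an algorithm for general scoring rules, even with uniform voters. We know of no earlier hardness result for this model in which the electorate is fixed and the rule is the input.

Several ingredients are borrowed. Testing a profile by the moves of its lowest-scoring candidate is a standard device, used in the papers on scoring rules above. Our reduction passes through maximum directed cut in acyclic digraphs, which Lampis, Kaouri and Mitsou (2011) proved NP-hard. It represents arcs by distinct differences of integers, in the manner of Codenotti, Gerace and Vigna (1998) for circulant graphs.

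## 3 The model

A unit mass of voters has continuous distribution function $F$ on $[0,1]$. Write $G=F-\frac12$. We call $F$ *regular* if there are $\mu\in(0,1)$, $f>0$ and $\Lambda\ge0$ such that
$$|G(x)-f(x-\mu)|\le \Lambda f^2(x-\mu)^2\qquad\text{for all }x\in[0,1].$$
Here $f$ is a constant, the density at the median $\mu$. The condition holds whenever $F$ has a positive Lipschitz density near its median. In particular, the uniform distribution is regular.

Each of $m\ge4$ candidates chooses a position in $[0,1]$. The occupied positions are $x^1<\cdots<x^q$, and $n_j$ candidates stand at $x^j$. Voters rank candidates by distance and break ties by fair lottery. A scoring rule is a nonconstant vector $s_1\ge\cdots\ge s_m$, where rank $r$ earns $s_r$ points. Candidate $i$ maximises her expected score $v_i$. The scores are linear in $s$ and sum to $\sum_r s_r$.

A profile is an *$\varepsilon$-equilibrium* if no unilateral move gains more than $\varepsilon$, and an *equilibrium* if no move gains at all. An equilibrium is convergent (a CNE) if $q=1$ and nonconvergent (an NCNE) otherwise. Positive affine transformations of $s$ preserve equilibria. Moves to $x^{j-}$ and $x^{j+}$ denote one-sided limits, and $[n]=\{1,\ldots,n\}$.

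To compute scores, sort the profile so that $x_1\le\cdots\le x_m$ and call the indices *slots*. A *cluster* is the set of slots at one position. Suppose that voters to the left of a cluster break ties in favour of its lower slots, and voters to its right in favour of its higher slots. The mass of voters who put slot $t$ among their first $r$ is then
$$T^r_t=F\Big(\frac{x_t+x_{t+r}}2\Big)-F\Big(\frac{x_t+x_{t-r}}2\Big),\tag{1}$$
where the first term is $1$ if $t+r>m$ and the second is $0$ if $t-r<1$. Slot $t$ scores $s_m+\sum_{r<m}(s_r-s_{r+1})T_t^r$. Tie-breaking does not affect a cluster's total, so a candidate's true score is the average of the slot scores in her cluster.

Finally, a candidate who is strictly to one side of all her rivals cannot gain by moving further out, since this improves her rank with no voter.

## 4 Results

We begin with the region in which the best-worst characterisation extends. Every rule other than antiplurality can be normalised so that $s_1=1$ and $s_{m-1}=0$. Put $c=-s_m$ and $\omega=s_2$. The rule is a best-worst rule exactly when $\omega=0$.

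**Proposition 4.1.** *Suppose that voters are uniform and $0<6m\omega<|1-c|$. Then there is no NCNE, and there is a CNE if and only if $c>1$.*

*Proof.* We use three facts about an NCNE with uniform voters (Cahan, McCabe-Dansted and Slinko, 2013, Lemmas 3.3, 3.6 and 3.11). First, $n_1,n_q\ge2$. Second, $0<x^1$ and $x^q<1$. Third, if $n_1=2$ or $n_q=2$, then $s_2=s_{m-1}$.

Let $x$ be an NCNE. Since $\omega>0$, we have $n_1,n_q\ge3$. Also, $x$ is an $\omega$-equilibrium of $(1,0,\ldots,0,-c)$, and we compute scores under that rule. Set
$$a=x^1-c\Big(1-\frac{x^1+x^q}2\Big),\qquad a'=1-x^q-c\,\frac{x^1+x^q}2,\qquad d_j=\frac{x^{j+1}-x^j}2,$$
so that $a+a'+2\sum_{j<q}d_j=1-c$.

A candidate at $x^1$ scores $w=(a+d_1)/n_1$. She can obtain $a$, $a'$ or $d_j$ by moving to $x^{1-}$, $x^{q+}$ or $x^{j+}$, so each of these numbers is at most $w+\omega$. Hence $n_1w\le2w+2\omega$, which gives $w\le2\omega$ and $1-c\le6q\omega\le 6m\omega$.

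In the other direction, $0\le d_1\le w+\omega$ gives $w\ge-\omega$ and $a=n_1w-d_1\ge-n_1\omega$. Likewise $a'\ge-n_q\omega$, so $1-c\ge-m\omega$. The two bounds contradict the hypothesis.

Cox's condition for a CNE reads $(m-2)(1-c)\le2(s_2+\cdots+s_{m-1})$. The right side lies between $0$ and $2(m-2)\omega$, which proves the second claim. ∎

For general rules, an equilibrium at least has a short certificate.

**Proposition 4.2.** *For uniform voters and rational score vectors, the existence of an equilibrium and the existence of an NCNE are both in NP.*

*Proof.* The certificate lists $(n_1,\ldots,n_q)$ and says whether $x^1=0$ and whether $x^q=1$. By (1), scores are affine in the positions once their order and ties are fixed. Thus a deviator's score is affine between consecutive positions of her rivals, and beyond them it does not increase outwards. It suffices to test moves to her rivals' positions and to the available one-sided limits at those positions. This gives $O(m^2)$ linear inequalities in $x^1,\ldots,x^q$. Linear programming decides in polynomial time whether they can be met together with the strict ordering and the endpoint conditions. ∎

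We now turn to the balanced rule $b=(1,0,\ldots,0,-1)$.

**Theorem 4.3.** *Fix a regular $F$ and an integer $A\ge1$. Given a graph $H$ and a positive integer $k$ not exceeding its number of vertices, one can construct in polynomial time a strictly decreasing integer score vector $s$, of some length $m$, and a positive integer $N\le m^{O(1)}$, such that $\|s/N-b\|_\infty\le m^{-A}$ and:*

*(i) if $H$ has an independent set of size $k$, then $s$ has an NCNE at which every unilateral move loses more than $1/m$;*

*(ii) otherwise $s$ has no $(1/m)$-equilibrium, convergent or not.*

The idea is as follows. When all candidates are close to the median, about half the voters give slot $t$ rank $t$, and almost all the others give it rank $m+1-t$. The average of these two scores acts as a bonus attached to the slot. We choose bonuses that bind the candidates into blocks, and that force each of $n$ short blocks to join either its left or its right neighbour. These choices define a cut in a digraph.

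The distances between platforms must be small enough to deter entry between them. Their sum must be large enough to deter a move to the outside. Small steps in the score vector make the two demands compatible exactly when the cut is large.

*Proof.* **The cut problem.** Lemma 6.1 turns $(H,k)$ into integers $0=p_1<\cdots<p_n=p$ with $p_i+p_{n+1-i}=p$, a set $D\subseteq[p]$ and a target $K\in[n]$. Here $4\le n\le p$, the size $h=|D|$ is at most $n$, and $p$ is polynomially bounded. For $S\subseteq[n]$ let
$$\operatorname{cut}(S)=\#\{(i,j): i\in S,\ j\notin S,\ p_j-p_i\in D\}.$$
The graph has an independent set of size $k$ if and only if $\operatorname{cut}(S)\ge K$ for some $S$. The rest of the proof is valid for any target $K\in[n]$.

Fix an integer $\lambda\ge\max\{4\Lambda+40,\ 1/(f\mu),\ 1/(f(1-\mu))\}$, which depends only on $F$. Put
$$B=100p^5+1,\qquad m=2B+8p+3,\qquad \delta=n^3+1,\qquad \varepsilon=\frac1{10n},$$
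$$L=m^{A+6},\qquad Y=m^4L,\qquad N=\lambda mY^2.$$

For $t\in[m-1]$, *gap $t$* lies between slots $t$ and $t+1$. It is *open* if these slots have different positions. Let $\tau_i=B+8p_i$, and call the gaps $\tau_i$ and $\tau_i+3$, for $i\in[n]$, *admissible*. Define
$$R=\{8d+1:d\in D\},\qquad \kappa(t)=\#\{r\in R:r>|t|\}.$$
Note that $\max R\le9p<B-1$.

A set $S$ selects the gap $t_i=\tau_i$ for $i\in S$, and $t_i=\tau_i+3$ for $i\notin S$. Let
$$\Phi(S)=\sum_{i,j\in[n]}\kappa(t_i-t_j),$$
which lies in $[0,n^3]$. Take $i<j$ and write $d=p_j-p_i$. Then $t_j-t_i$ equals $8d+3$ if $i\in S$ and $j\notin S$, and otherwise it equals $8d$ or $8d-3$. Now $\kappa(8d-3)=\kappa(8d)$, while $\kappa(8d)-\kappa(8d+3)$ is $1$ for $d\in D$ and $0$ otherwise. Therefore
$$\Phi(S)=\Phi(\varnothing)-2\operatorname{cut}(S).\tag{2}$$
Set $W=\Phi(\varnothing)-2K+1$, so that $|W|\le n^3=\delta-1$.

**The rule.** The admissible gaps divide the slots into *blocks* of odd length. We give slot $t$ a bonus $V_t$ as follows.

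- In the left *end block*, slots $1,\ldots,B$, put $V_1=nL+nh-W$ and
$$(V_2,\ldots,V_B)=(2L,-4L,2L,-2L,2L,\ldots,-2L,2L,-L).$$
The bonuses of this block sum to $V_1-L$. The right end block is its mirror image.
- The *short block* $\tau_i+1,\tau_i+2,\tau_i+3$ receives $(-L,\,2L+\delta,\,-L)$, with sum $\delta$.
- For $i<n$, the *long block* $\tau_i+4,\ldots,\tau_{i+1}$ has length at least $5$ and congruent to $1$ modulo $4$. It receives $(-L,2L,-2L,\ldots,-2L,2L,-L)$, with the central $-2L$ replaced by $\delta-4L$. Its sum is $\delta-2L$.

Thus $V_t=V_{m+1-t}$. Both slots beside an admissible gap have bonus $-L$, and every other gap is beside a slot with bonus at least $2L$. Moreover,
$$\sum_tV_t=2nh-2W+(2n-1)\delta\le3n\delta\le m\varepsilon/5.\tag{3}$$

Let $b^r$ be the vector with $r$ initial entries $1$, $r$ final entries $-1$, and zeros in between. The rule is
$$s=Nb+\frac NL\sum_{r\in R}b^r+z,\qquad z_t=V_t+4L(m+1-2t).$$
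Its entries are integers with sum $\sum_tV_t$. Since $\|z\|_\infty\le5mL$, we have $\|s/N-b\|_\infty\le h/L+5mL/N\le m^{-A}$. Consecutive bonuses differ by at most $6L$ except at the two ends, where $Nb$ dominates. So $s$ is strictly decreasing. The construction takes polynomial time.

**Local coordinates.** Write $y=fN(x-\mu)$, and call $|y|\le Y$ the *window*. By the choice of $\lambda$, it lies within the issue space. For a sorted profile and $r\in R\cup\{1\}$ define
$$\ell^r_t=\begin{cases}y_t+\frac12(y_{t+r}+y_{t-r+m}),&t\le r,\\[2pt] \frac12(y_{t+r}-y_{t-r}),&r<t\le m-r,\\[2pt] -y_t-\frac12(y_{t-r}+y_{t+r-m}),&t>m-r.\end{cases}$$
Put $P_t=V_t+\ell_t^1$ and $Q_t=\frac1L\sum_{r\in R}\ell_t^r$. A candidate's *linearised score* $u$ is the average of $P_t+Q_t$ over her cluster, and her *coarse score* $u^0$ is the average of $P_t$. By Lemma 6.2, $u$ is within $1/m$ of her true score whenever the profile lies in the window. Clearly
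$$|Q_t|\le\frac{2h}L\max_j|y_j|,\qquad\text{and}\qquad Q_t\ge0\ \text{ for }9p<t\le m-9p.\tag{4}$$

Let $\gamma_t=\frac12(y_{t+1}-y_t)$ for $t\in[m-1]$, and let $\Gamma$ be the sum of these numbers. Also put $\gamma_0=y_1+\frac12(y_1+y_m)$ and $\gamma_m=-y_m-\frac12(y_1+y_m)$. Then
$$P_t=V_t+\gamma_{t-1}+\gamma_t\quad(t\in[m]),\qquad \gamma_0+\gamma_m=-2\Gamma.\tag{5}$$

Call a profile *aligned* if it lies in the interior of the window and all its open gaps are admissible. Lemma 6.5 evaluates any candidate's moves from such a profile:

**(a)** A move into the interior of an open gap $t$ gives $u=-L+\gamma_t+\frac1L\sum_{t'\in[m-1]}\kappa(t-t')\gamma_{t'}$.

**(b)** The supremum of $u$ over moves to the left of $y_1$ is $V_1+(1+h/L)\gamma_0$. To the right of $y_m$ it is $V_1+(1+h/L)\gamma_m$.

**(c)** Joining another cluster $C$ gives $u^0=\big(\sum_{t\in C}P_t-L\big)/(|C|+1)$.

**A large cut gives an equilibrium.** Suppose $\operatorname{cut}(S)\ge K$, so that $\Phi(S)\le W-1$ by (2). Open exactly the gaps $t_i$ selected by $S$, with
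$$\gamma_{t_i}=L-\sum_j\kappa(t_i-t_j)-\frac1{2n}.$$
Then $L-\delta/2\le\gamma_{t_i}\le L$ and
$$\Gamma=nL-\Phi(S)-\tfrac12.\tag{6}$$
Centre the profile so that $y_1=-\Gamma$ and $y_m=\Gamma$. It is aligned, and $\gamma_0=\gamma_m=-\Gamma$.

We first bound the candidates' current scores. An inner cluster consists of one long block and at most two short blocks. By (5) its $P_t$ sum to a number in $[0,3\delta]$, so its members have $u\ge0$.

An end cluster consists of an end block and at most one short block. Since
$$V_1-\Gamma=nh-W+\Phi(S)+\tfrac12\in[-\delta,\,n^2],$$
its $P_t$ sum to a number in $[-2\delta,2\delta]$. By (4), at most $9p$ of its $Q_t$ are negative, and each has absolute value at most $2n^2$. Its members therefore have $u\ge-(2\delta+18pn^2)/B\ge-\varepsilon$.

Next consider moves within the window. Since every $\gamma_{t_j}\le L$, a move of type (a) gives $u\le-1/(2n)=-5\varepsilon$. A move of type (b) gives at most
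$$V_1-\Big(1+\frac hL\Big)\Gamma=\Phi(S)-W+\frac12+\frac hL\Big(\Phi(S)+\frac12\Big)\le-\frac12+\frac{n\delta}L\le-5\varepsilon.$$
A move of type (c) gives $u\le(3\delta-L)/m+2n^2\le-5\varepsilon$.

Every move within the window thus lowers the true score by at least $4\varepsilon-2/m>1/m$. A move beyond the window is no better than a move to its boundary. This proves (i).

**An approximate equilibrium gives a large cut.** Take any $(1/m)$-equilibrium. By Lemmas 6.3 and 6.4 it is aligned. Fix a candidate with the lowest true score and call her the *weakest*. By (3) her score is at most $\varepsilon/5$. Hence every position in the window, including her own, gives her
$$u\le\varepsilon/5+2/m\le\varepsilon.\tag{7}$$

Let $g_i=\gamma_{\tau_i}+\gamma_{\tau_i+3}$, so that $\Gamma=\sum_ig_i$. If at most one of these two gaps is open, then (a) and (7) give $g_i\le L+\varepsilon$.

If both are open, the short block between them is a cluster whose $P_t$ sum to $\delta+g_i$. Its members have $u\ge\delta/3$, so the weakest candidate is not among them. Applying (c), (4) and (7) to her joining it gives
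$$g_i\le L-\delta+4\varepsilon.\tag{8}$$

In every case $g_i\le L+\varepsilon$, so $h\Gamma/L\le nh+\varepsilon$. Averaging the two expressions in (b) and using (5) and (7), we get $V_1-(1+h/L)\Gamma\le\varepsilon$. Therefore
$$\Gamma\ge nL-W-2\varepsilon.\tag{9}$$
It follows that, for each $i$,
$$g_i\ge\Gamma-(n-1)(L+\varepsilon)\ge L-W-(n+1)\varepsilon>L-\delta+4\varepsilon.$$
This excludes both (8) and $g_i=0$. So exactly one gap $t_i$ of each pair is open, and $\gamma_{t_i}\ge L-\delta$. Let $S$ be the set that selects these gaps.

Summing (7) over the $n$ moves of type (a) gives $\Gamma+(1-\delta/L)\Phi(S)\le nL+n\varepsilon$. Since $\delta\Phi(S)/L\le\varepsilon$,
$$\Gamma\le nL-\Phi(S)+(n+1)\varepsilon\le nL-\Phi(S)+\tfrac18.\tag{10}$$
Together, (9) and (10) give $\Phi(S)<W+1$. By (2) this means $\operatorname{cut}(S)\ge K$, which proves (ii). ∎

Combining the theorem with Proposition 4.2 and the NP-completeness of the independent set problem gives the following.

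**Corollary 4.4.** *For uniform voters, deciding whether a given scoring rule has an equilibrium is strongly NP-complete, and so is deciding whether it has an NCNE. For each fixed $A$, both problems remain strongly NP-hard for rules that, after rescaling, lie within $m^{-A}$ of $b$.*

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, no system of short, efficiently checkable certificates covers all the rules that lack equilibria.

Cahan and Slinko also found the most dispersed best-worst equilibria in closed form. This does not extend either, even when existence is not in doubt.

**Corollary 4.5.** *Let voters be uniform and fix $A$. There is a constant $A'$ such that it is NP-hard to estimate the supremum of $x^q-x^1$ over all equilibria to within $m^{-A'}$. This holds for rules within $m^{-A}$ of $b$, even when an NCNE is supplied with the rule.*

*Proof.* Run the construction with target $K=1$. Any pair with $p_j-p_i\in D$ gives $\operatorname{cut}(\{i\})\ge1$, and hence an explicit NCNE. Let $\Phi^*=\min_S\Phi(S)$. By (6) and (10), the supremum of $\Gamma$ over equilibria lies between $nL-\Phi^*-\frac12$ and $nL-\Phi^*+\frac18$.

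Since $x^q-x^1=2\Gamma/N$, an estimate with error at most $1/N$ confines $\Phi^*$ to an interval of length less than $2$. By (2) this determines the maximum cut. ∎

## 5 Conclusion

With uniform voters, best-worst rules are easy to analyse, and so are the rules close to any one of them with $c\ne1$. At $c=1$, an arbitrarily small inverse-polynomial change in the scores makes existence NP-complete. A general and efficiently testable characterisation of the scoring rules that allow equilibria would therefore imply $\mathrm P=\mathrm{NP}$. Fixing a different regular electorate does not remove the hardness.

The construction uses many candidates and many distinct scores. For each fixed $m$ and uniform voters, the proof of Proposition 4.2 decides existence with a bounded number of linear programs. We do not know whether the problem remains hard when $m$ grows but the rule takes only a bounded number of distinct values, as best-worst rules do.

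## 6 Appendix

The first lemma supplies the cut problem. It includes a short proof of the known hardness of directed cut in acyclic digraphs, because we need the size bounds.

**Lemma 6.1.** *From $(H,k)$ one can compute in polynomial time integers $p_1,\ldots,p_n$, a set $D$ and a target $K$ with the properties stated at the start of the proof of Theorem 4.3.*

*Proof.* Let $H$ have $\nu$ vertices, $e$ edges and independence number $\alpha$. Number its vertices and orient each edge from its smaller to its larger endpoint. For each vertex $i$, add a new sink with an arc from $i$. For each original arc $i\to j$, add a new source with an arc to $i$. The resulting digraph is acyclic, with $\nu'=2\nu+e$ vertices and $h=\nu+2e$ arcs.

We maximise the number of arcs leaving a set of vertices. We may assume that the set contains all the new sources and none of the new sinks. If $\xi_i\in\{0,1\}$ indicates whether it contains the original vertex $i$, the number of leaving arcs is
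$$\sum_i\xi_i+\sum_{i\to j}\big(\xi_i(1-\xi_j)+1-\xi_i\big)=e+\sum_i\xi_i-\sum_{i\to j}\xi_i\xi_j,$$
where the sums run over original vertices and arcs. Removing an endpoint of an edge inside the set never lowers this quantity, so its maximum is $e+\alpha$.

Renumber the $\nu'$ vertices in topological order. Choose integers $0=\sigma_1<\cdots<\sigma_{\nu'}$ greedily so that all positive differences are distinct. Each step must avoid at most $\nu'^3$ values, so the integers are polynomially bounded. Let $D$ consist of the differences $\sigma_j-\sigma_i$ over all arcs $i\to j$. Put $p=3\sigma_{\nu'}+1$, and let $p_1<\cdots<p_n$ list the $n=2\nu'$ numbers $\sigma_i$ and $p-\sigma_i$.

Differences between the two halves exceed $\sigma_{\nu'}$, so they are not in $D$. The pairs with $p_j-p_i\in D$ therefore form one copy of the digraph and one reversed copy. Reversal preserves the maximum cut, as we see by complementing the set. Hence $\max_S\operatorname{cut}(S)=2(e+\alpha)$, and we take $K=2(e+k)$. The bounds $h,K\le n$ and $4\le n\le p$ are immediate. ∎

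The remaining lemmas concern the rule constructed in the proof of Theorem 4.3. Put $\theta=m^5$.

**Lemma 6.2.** *At every profile in the window, each candidate has $|v-u|\le1/m$ and $|u-u^0|\le\theta/4$.*

*Proof.* Write $G_{t,t'}=G((x_t+x_{t'})/2)$. Under $b^r$, slot $t$ scores $T_t^r+T_t^{m-r}-1$. By (1), in the three cases defining $\ell_t^r$ this equals, respectively,
$$G_{t,t+r}+G_{t,t-r+m},\qquad G_{t,t+r}-G_{t,t-r},\qquad -G_{t,t-r}-G_{t,t+r-m}.\tag{11}$$
Regularity gives, throughout the window,
$$|NG(x)-y|\le\Lambda Y^2/N=\Lambda/(\lambda m)\le1.\tag{12}$$
So the score of slot $t$ under $s-z$ differs from $\ell_t^1+Q_t$ by at most $2(1+h/L)\Lambda/(\lambda m)\le4\Lambda/(\lambda m)$.

Voters to the left of $x_1$ give slot $t$ rank $t$, and voters to the right of $x_m$ give it rank $m+1-t$. Also $(z_t+z_{m+1-t})/2=V_t$. The score of slot $t$ under $z$ therefore differs from $V_t$ by at most
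$$4\|z\|_\infty\max_j|G(x_j)|\le 20mL\cdot\frac{2Y}N\le\frac{40}{\lambda m}.$$
The two errors sum to at most $1/m$, and averaging over a cluster proves the first bound. The second follows from (4), since $2hY/L=2hm^4\le\theta/4$. ∎

The next lemma shows that the dominant best-worst part of the rule keeps every candidate near the median.

**Lemma 6.3.** *Every $(1/m)$-equilibrium lies in the interior of the window.*

*Proof.* Let $\rho=\max_i|G(x_i)|$. Consider any profile whose positions all satisfy $|G|\le\rho$. By (11), the scores under $s-Nb$ there have absolute value at most $2h\rho N/L+5mL$. Consequently, at the given profile no move to $\mu$, or to an available limit $x^{j\pm}$, raises a candidate's score under $b$ by more than
$$\eta=4h\rho/L+11mL/N.$$
In the rest of this proof, scores are computed under $b$.

A cluster at $\mu$ has a nonnegative total score. Indeed, if it has rivals on both sides, it receives no negative votes. If it has rivals on one side only, it receives at least half the positive votes and at most half the negative ones. If it is the only cluster, its total is zero.

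So every candidate currently scores at least $-\eta$. The scores sum to zero, so each is at most $(m-1)\eta$, and none of the moves above yields more than $m\eta$.

For $j<q$, choose a candidate whose departure leaves both $x^j$ and $x^{j+1}$ occupied. Her scores at $x^{j+}$ and $x^{(j+1)-}$ sum to $G(x^{j+1})-G(x^j)$, which is therefore at most $2m\eta$. If $G(x^1)>0$, a move to $x^{1-}$ yields at least $2G(x^1)$. Thus $G(x^1)\le m\eta/2$ in every case, and likewise $G(x^q)\ge-m\eta/2$. Hence
$$\rho\le2m^2\eta\le\rho/2+22m^3L/N,$$
and so $N\rho\le44m^3L<Y-1$. By (12), $NG\ge Y-1$ at the right end of the window and $NG\le-(Y-1)$ at its left end. Since $G$ is nondecreasing, the claim follows. ∎

We now show that the bonuses keep each block together.

**Lemma 6.4.** *In a $(1/m)$-equilibrium, every open gap is admissible.*

*Proof.* By Lemmas 6.2 and 6.3, no move within the window raises $u^0$ by more than $\theta$. Inequality (7) uses only those two lemmas and (3). It shows that every position in the window gives the weakest candidate $u^0\le\theta$.

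First we show that neither extreme cluster is a singleton. Suppose slot $1$ is alone. Any other candidate can move just to the right of $y_1$, where she is alone in slot $2$ and has $u^0\ge V_2=2L$. The candidate in slot $1$ can move to $y=0$. The two terms $\gamma$ bounding her new cluster are then nonnegative, because $y_1=0$ implies $\gamma_0=y_m/2\ge0$, and $y_m=0$ implies $\gamma_m=-y_1/2\ge0$. This move gives her $u^0\ge-4L$.

The current coarse scores therefore sum to at least $2L(m-1)-4L-m\theta>L$. But by (5) they sum to $\sum_tV_t$, which contradicts (3). The same argument applies to slot $m$.

It follows that $y_1$ and $y_m$ stay occupied when any one candidate leaves. Let $t$ be the last slot of a cluster. By moving to just the right of $y_t$, a candidate in that cluster or to its left obtains, in the limit, $u^0\ge V_t+\gamma_t$. Symmetrically, if $t$ is the first slot of a cluster, a candidate in it or to its right can obtain $u^0\ge V_t+\gamma_{t-1}$. In particular,
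$$V_t+\gamma_t\le\theta\tag{13}$$
whenever $t$ is the last slot of the weakest candidate's cluster or of a cluster to its right.

Suppose an inadmissible gap $t$ to the right of the weakest candidate is open. One of $V_t,V_{t+1}$ is at least $2L$, and by (13) it must be $V_{t+1}$. Let $C=\{t+1,\ldots,t'\}$ be the next cluster. Apply (13) at $t'$, and recall that $V_j\le2L+\delta$ for $1<j<m$. This gives
$$\sum_{j\in C}P_j=\gamma_t+\sum_{j=t+1}^{t'-1}V_j+(V_{t'}+\gamma_{t'})\le\gamma_t+(|C|-1)(2L+\delta)+\theta.$$
Each member of $C$ can obtain $V_{t+1}+\gamma_t$, so the same sum is at least $|C|(2L+\gamma_t-\theta)$. Since $\gamma_t\ge0$, we conclude that $2L\le m(\delta+\theta)\le2m^6$, which is false. Gaps to the left of the weakest candidate are handled symmetrically. ∎

Finally, we evaluate the moves from an aligned profile.

**Lemma 6.5.** *Statements (a), (b) and (c) hold at every aligned profile.*

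*Proof.* Every cluster is a union of blocks, so it has at least three members, and an extreme cluster has at least $B>1+\max R$. No position is vacated when one candidate moves.

(a) The mover takes slot $t$ or $t+1$, each of which has bonus $-L$. Her slot falls under the middle case in the definition of every $\ell^r$. Thus $\ell^r$ is half the distance between her $r$th rival on the left and her $r$th rival on the right. For $r=1$ this is $\gamma_t$.

For $r\in R$, it is the sum of $\gamma_{t'}$ over the open gaps $t'$ that are separated from gap $t$ by fewer than $r$ rivals, including $t'=t$. The number of separating rivals is $|t-t'|$ or $|t-t'|-1$. Modulo $8$, the number $|t-t'|$ is $0$, $3$ or $5$, whereas $r$ is $1$. So $|t-t'|\ne r$, and gap $t'$ is counted exactly when $|t-t'|<r$. Summing over $r\in R$ gives the formula.

(b) A mover at $y<y_1$ takes slot $1$. For each $r\in R\cup\{1\}$, the new slots $1+r$ and $m+1-r$ are at the old positions $y_1$ and $y_m$. Hence
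$$u=V_1+\Big(1+\frac hL\Big)\Big(y+\frac{y_1+y_m}2\Big),$$
which increases to the stated value as $y$ approaches $y_1$. The other side is symmetric.

(c) The enlarged cluster consists of the slots of $C$ and one more slot, on the side from which the mover came. That slot is beside an admissible gap, so its bonus is $-L$. The two terms $\gamma$ bounding the cluster are unchanged, and (5) gives the formula. ∎
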